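# Almost No Transformer Energy-Based Model Is a Small Autoregressive Model: The Cost of Exact Lookahead in Parameters, Computation and Thinking

Claude

*Autonomous unpublished manuscript*

## Abstract

In function space, every energy-based model (EBM) over sequences is an autoregressive model (ARM). We determine what this equivalence costs for neural networks. Consider responses of length $T$ over $V$ tokens, and an ARM with $W$ real parameters, $S$ transcendental operations per forward pass and $k$ thinking tokens. For almost every weight vector of a Transformer EBM, even one with a single layer, the error of the ARM can be driven to zero only if $(W+1)(S+1)V^k > V^T/(8(T+1))$. This exponential bound uses no complexity assumption and holds at any depth and precision. It is tight up to polynomial factors for every division of the budget among the three resources. For an arbitrary energy, the cost is characterized by the dimension of its values over the rationals. At low temperature we also bound the error itself: no ARM improves on a list of about $TWSV^k$ highest-scoring responses. The proofs show that every network obeys an algebraic differential equation, which the EBM violates as its temperature varies.

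## 1 Introduction

An autoregressive model (ARM) produces a response one token at a time and normalizes each decision locally. An energy-based model (EBM) scores whole responses and normalizes once. The second form describes the optimum of KL-regularized reinforcement learning (RL), while the first is the one that is trained and deployed.

Blondel et al. (2025) connected the two forms by a bijection in function space. The logits of the ARM absorb a soft value function, which sums over all continuations, and so the two classes have the same minimal risk. They noted that the explicit conversion takes $O(V^T)$ operations and may have no exact counterpart for parameterized models. They left open how the complexity of the logits compares with that of the energy, and what thinking traces add.

How large, then, must an ARM be to reach the distribution of a small EBM? Known superpolynomial lower bounds concern specially designed distributions and assume that some computational problem is hard. Known unconditional bounds for multi-layer Transformers are polynomial. Neither kind excludes that a typical Transformer EBM is matched exactly by a somewhat larger causal Transformer. We exclude this, and identify the size that is needed.

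**Contributions.**

- Our main result is an unconditional lower bound for every energy and every ARM architecture (Proposition 2). It is governed by a single invariant of the energy, its rational rank.
- Almost every Transformer energy has the maximal rank $V^T$ (Proposition 4). The equality of minimal risks therefore fails for all causal Transformers of subexponential size (Corollary 1).
- The bound is attained for every split among parameters, computation and thinking (Proposition 3). One thinking token is worth a factor $V$ in either of the other two resources.
- At low temperature, we bound the distillation error from below by the error of a truncated list (Proposition 5).

These results concern vanishing error and its rate. Section 7 explains what stands in the way of a version with constant error.

**Notation.** We write $\mathcal V=\{1,\dots,V\}$ and $\mathcal Y=\mathcal V^T$, with $V,T\ge2$. The prompt is fixed and omitted unless stated otherwise. Total variation is $\mathrm{TV}(p,p')=\max_{E\subseteq\mathcal Y}|p(E)-p'(E)|$. For a curve $u$ in $\mathbb R^M$, we write $J^nu=(u,u',\dots,u^{(n-1)})$, a curve in $\mathbb R^{Mn}$. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with real coefficients. It is *definable* if its graph is given by a first-order formula over the reals using such inequalities, $\exp$ and $\operatorname{erf}$.

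## 2 A finite-size perspective on EBMs and ARMs

### 2.1 Energy-based models

**Model definition.** Given $R\colon\mathcal Y\to\mathbb R$, a reference distribution $p_{\rm ref}$ with full support and an inverse temperature $\beta>0$, let

$$
p_\beta(y):=\frac{p_{\rm ref}(y)\,e^{\beta R(y)}}{Z(\beta)},\qquad Z(\beta):=\sum_{y\in\mathcal Y}p_{\rm ref}(y)\,e^{\beta R(y)}.
$$

A uniform reference gives the usual EBM. A general reference gives the optimal policy for the reward $R$ and the KL coefficient $1/\beta$. We call $R$ the energy, with the convention that larger values are better.

**Rational rank.** We define

$$
\rho(R):=\dim_{\mathbb Q}\ \operatorname{span}_{\mathbb Q}\{R(y):y\in\mathcal Y\}.
$$

The energy has *full rank* if its values are linearly independent over $\mathbb Q$, so that $\rho(R)=V^T$.

### 2.2 Autoregressive models

**Cost of a forward pass.** We charge only for transcendental operations.

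> **Definition 1 (Cost).** A map $F\colon\mathbb R^W\to\mathbb R^M$ has cost at most $C$ if it can be computed as
> $$z_i=\sigma_i\big(a_i(\theta,z_1,\dots,z_{i-1})\big)\quad(i=1,\dots,C),\qquad F(\theta)=g(\theta,z),$$
> where $a_i$ and $g$ are semialgebraic and $\sigma_i\in\{\exp,\log,\operatorname{erf}\}$. We set $\log a=0$ for $a\le0$.

Matrix products, ReLU, layer normalization, hard attention, sorting and routing are all free. A softmax costs one operation per entry. A sigmoid, tanh, SiLU, GELU or softplus unit costs at most two.

**Model definition.**

> **Definition 2 (Architecture).** A $(W,S,k)$-architecture generates $T+k$ tokens of $\mathcal V$ from left to right. For every context $s$, the map $\theta\mapsto\pi_\theta(\cdot|s)$ from $\mathbb R^W$ to next-token distributions has cost at most $S$. A fixed set of $k$ positions holds thinking tokens, which are discarded. We write $p^{\rm ARM}_\theta$ for the law of the remaining $T$ tokens.

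Zero probabilities are allowed, so shorter traces can be padded. The programs used at different contexts may be unrelated. Their constants are arbitrary, and may include the entire table of $R$.

**Approximation error.** We study

$$
d(\beta):=\inf_{\theta\in\mathbb R^W}\mathrm{TV}\big(p^{\rm ARM}_\theta,p_\beta\big).
$$

The weights are chosen afresh at each temperature, by any procedure, and may diverge. By Pinsker's inequality, both KL divergences are at least $2d(\beta)^2$. A positive $d(\beta)$ is thus a floor both on the excess risk of teacher forcing and on the suboptimality of KL-regularized RL.

**Capacity.** The three resources enter our main bounds through

$$
K:=8\,(T+1)(W+1)(S+1)\,V^k. \tag{1}
$$

## 3 From temperature to differential equations

### 3.1 The equation obeyed by a network

Counting parameters does not separate the two classes, since the EBMs $p_\beta$ form a single curve. We count the derivatives of this curve instead.

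Let the weights of a network move with $\beta$. Each weight may follow an arbitrary function, so it supplies a new number at every order of differentiation. A transcendental gate supplies at most two numbers over all orders, because its derivatives can be written in terms of quantities already present. With enough outputs and enough derivatives, an algebraic relation must appear. This relation persists when the weights diverge.

> **Proposition 1 (Differential equation of a network).** Let $F\colon\mathbb R^W\to\mathbb R^M$ have cost at most $C$, and let $(M-W)n>2C$. There is a nonzero real polynomial $P$ in $Mn$ variables with the following property. If $u$ is a definable curve on an interval, with values in the closure of $F(\mathbb R^W)$, then $P(J^nu(\beta))=0$ for all but finitely many $\beta$.

The proof is in Appendix B.2.

### 3.2 Why the EBM violates it

Order $\mathcal Y$ lexicographically and take consecutive intervals $E_1,\dots,E_M$. The chain rule lets an ARM evaluate each of their probabilities in about $TV^k$ forward passes, however long the intervals are. Under the EBM, their unnormalized masses are

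$$
u_j(\beta):=\sum_{y\in E_j}p_{\rm ref}(y)\,e^{\beta R(y)}. \tag{2}
$$

Differentiation separates the terms of these sums. If each interval adds $n$ to the rational rank, the $Mn$ coordinates of $J^nu$ satisfy no polynomial relation. Taking $M\approx 2W$ and $n\approx4TSV^k$ then contradicts Proposition 1.

## 4 Theoretical analysis

### 4.1 The cost of converting an EBM into an ARM

> **Proposition 2 (Cost of the conversion).** Fix any $R$ and $p_{\rm ref}$. For every architecture with $K\le\rho(R)$,
> $$d(\beta)>0\quad\text{for all but finitely many }\beta>0.$$
> Conversely, some $(1,\rho(R),0)$-architecture represents $p_\beta$ exactly for every $\beta$.

The proof is in Appendix B.3. Among architectures with $d(\beta)=0$ at infinitely many temperatures, the least value of $(W+1)(S+1)V^k$ therefore lies between $\rho(R)/(8(T+1))$ and $2(\rho(R)+1)$. Finitely many exceptions are unavoidable, as an architecture can hard-code finitely many distributions. Permuting positions does not change the rank, so the bound holds for every fixed generation order.

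**Tightness for every split.** The converse in Proposition 2 exploits the free operations of Definition 1. The next construction pays for every arithmetic operation, comparison and table look-up.

> **Proposition 3 (Trading parameters, thinking and computation).** Suppose that $\psi(y):=p_{\rm ref}(y)e^{\beta R(y)}$ is computed with $W_0$ weights, including $\beta$, and $S_0$ operations. Let $T=t_1+t_2+t_3$ with $t_1,t_2\ge0$ and $t_3\ge1$, and let $\nu\ge1$ be an integer. There is an architecture with
> $$W\le W_0+4V^{t_1},\qquad k=\nu t_2,\qquad O\big(\nu(S_0+T)V^{t_3}\big)\text{ operations per forward pass},$$
> which represents $p_\beta$ exactly whenever $\max\psi\le(\nu+1)\min\psi$. If $t_2=0$, this condition is not needed.

The proof is in Appendix B.4. With $\nu=1$, the product $WSV^k$ is at most $V^T$ times a polynomial in $T$, $W_0$ and $S_0$. For a uniform reference, the condition holds on an interval of temperatures. For full-rank energies, Proposition 2 is thus tight at every point of the trade-off. Without thinking, it is tight at every temperature.

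**A threshold for thinking.** Fix $V$ and a full-rank EBM of size polynomial in $T$. On the above interval, a polynomial-size ARM is exact with $T-1$ thinking tokens. By Proposition 2, every polynomial-size ARM needs $T-O(\log T)$ of them, outside finitely many temperatures. Exact lookahead requires a trace about as long as the response.

### 4.2 Learning Transformer EBMs with ARMs

We use the architecture in the experiments of Blondel et al. (2025). It has learned token and position embeddings of dimension $D$, pre-layer normalization with a learned gain and a stabilizing constant $\epsilon_0>0$, and softmax attention. We allow any $D\ge5$, any positive numbers of layers and heads, and either ReLU or a real-analytic activation. The EBM applies a linear readout to the mean of the final representations. The causal version applies a linear readout at each position. The prompt set $\mathcal X$ consists of the sequences of a fixed length that start with BOS and continue in $\mathcal V$.

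> **Proposition 4 (Transformers have full rank).** For Lebesgue-almost every weight vector $\omega$:
>
> 1. the energies $R_\omega(x,y)$, for $(x,y)\in\mathcal X\times\mathcal Y$, are linearly independent over $\mathbb Q$;
> 2. in the causal version, $y\mapsto\log p_\omega(y|x)$ has rank at least $V^{T-1}$ for every prompt $x$.

The proof is in Appendix B.5. Rescaling the readout changes the temperature, so we can now set $\beta=1$. Write $\mathcal L^{\rm EBM}$ and $\mathcal L^{\rm ARM}$ for the expected negative log-likelihoods of the response.

> **Corollary 1 (The minima differ).** Fix a countable family of causal Transformer architectures, with the activations listed in Section 2.2 and no weight sharing across layers. For almost every $\omega$, if the data follow the EBM with energy $R_\omega$, then
> $$\inf_\theta\mathcal L^{\rm ARM}(\theta)>\min_{\omega'}\mathcal L^{\rm EBM}(\omega')$$
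> for every member of the family with $k$ thinking tokens, total context length $\ell$ and
> $$W\le\frac{V^{(T-k)/2}}{7\,\ell\,\sqrt{T+1}}.$$

The proof is in Appendix B.6. The family may contain all depths, widths and head counts at once. The conclusion holds with probability one for an EBM with Gaussian weights.

**Post-training.** For almost every Transformer reward model and any reference policy, an architecture with $K\le V^T$ approaches the optimal policy for only finitely many KL coefficients. The same is true of sequence-level temperature scaling. For almost every causal Transformer $p_\omega$, an architecture with $K\le V^{T-1}$ approaches the distribution proportional to $p_\omega^\beta$ for only finitely many $\beta$. For the architecture of $p_\omega$ itself, $\beta=1$ is one of the exceptions.

### 4.3 Distillation error at low temperature

A crude way to distill an EBM is to keep a list of its best responses. As the temperature falls, no network does essentially better.

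> **Proposition 5 (No ARM beats a list).** Let $R$ have full rank, and let $y_{(1)},y_{(2)},\dots$ be the responses in decreasing order of $R$.
>
> 1. Every architecture with $K\le V^T$ satisfies
> $$\liminf_{\beta\to\infty}\frac{d(\beta)}{p_\beta(y_{(K)})}\ge1.$$
> 2. For all integers $1\le K'<V^T$ and $m\ge1$, some architecture with $k=0$, $W\le1+K'/m$ and $S\le(V+1)m$ satisfies $d(\beta)\le(1+o(1))\,p_\beta(y_{(K'+1)})$.

The proof is in Appendix B.7. Without thinking, the two parts determine the best error up to a factor $O(TV)$ in the length of the list.

For example, in the construction of Appendix B.5, give token $1$ a very negative attention score and the other tokens of $\mathcal V$ very positive scores. One energy is then near $1$ and all the others are near $0$. Let $\delta$ be the error of the model that always outputs the mode. For any $\eta>0$, this gives a set of Transformer weights of positive measure on which every architecture with $K\le V^T$ has error at least $\delta^{1+\eta}$ for all large $\beta$.

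### 4.4 Many prompts

With one prompt, a table of parameters can cover the first few tokens. Once prompts outnumber parameters, the first token alone requires the whole sum over continuations.

> **Proposition 6 (Cost of the first token).** Let the values of $R$ on $\mathcal X\times\mathcal Y$ be linearly independent over $\mathbb Q$. Consider an architecture whose $W\ge1$ weights are shared among $|\mathcal X|\ge2W$ prompts. If $8SV^k<V^{T-1}$, then for all but finitely many $\beta$,
> $$\inf_\theta\ \max_{x\in\mathcal X}\ \big|p^{\rm ARM}_\theta(Y_1=1|x)-p_\beta(Y_1=1|x)\big|>0.$$

The proof is in Appendix B.8. In this regime, the $O(V^T)$ soft Bellman recursion is optimal up to a factor $O(V)$, even after unlimited training.

## 5 A numerical example

The constants are small enough for the bound to apply to short responses. Take $V=2^{17}$, $T=8$, the prompt BOS and no thinking. A one-layer EBM with $D=5$ and a small hidden layer has fewer than $10^6$ parameters. With $\ell=9$, Corollary 1 shows that for almost all of its weights, no causal Transformer with at most $2^{68}/189\approx1.5\times10^{18}$ parameters reaches its risk, even in the limit.

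## 6 Related work

**Limitations of ARMs.** Lin et al. (2021) separated ARMs from EBMs assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Arnon et al. (2026), building on Vadhan and Zheng (2012), characterized efficient sequential sampling and obtained separations from one-way functions. Sandon et al. (2026) separated models with and without a latent plan, superpolynomially under the planted clique conjecture and polynomially without assumptions. These works tolerate large errors, but need designed distributions and, for superpolynomial bounds, a hardness assumption. Our bounds are unconditional and generic, but concern vanishing error.

**Thinking traces.** Arnon et al. (2026) showed that $k$ bits of hidden state can be removed at a cost of about $2^k$, and argued that this cost is inevitable for simulations based on sampling the state. Propositions 2 and 3 establish the analogous exchange rate for exact representation, against all networks. The drafts in Proposition 3 are a truncated form of rejection sampling (von Neumann, 1951).

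**Unconditional bounds for Transformers.** Chen et al. (2024) proved polynomial width bounds for causal Transformers of small depth and finite precision. Saha et al. (2026) proved polynomial bounds for evaluating a Transformer by circuits with exponential and logarithmic gates. Definition 1 contains their circuit model.

**Differential algebra.** Proving non-representability by eliminating quantities among derivatives goes back to Hilbert and to Ostrowski (1920). Shamos and Yuval (1976) used function theory to count the non-rational operations needed to evaluate a sum. The closest antecedents of Proposition 1 are Filom et al. (2020), who derived algebraic differential constraints on networks, and Yarotsky (2023), who used polynomial constraints that survive pointwise limits. Those arguments vary a continuous input of a network with fixed weights. Here the inputs are discrete and the weights change arbitrarily with the temperature. We compensate by differentiating more outputs than there are weights, which the chain rule makes affordable.

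**Temperature scaling.** Shih et al. (2023) observed that rescaling next-token logits does not rescale the sequence distribution, and proposed fine-tuning instead. Section 4.2 shows that, generically, no fine-tuning at subexponential size makes the error vanish.

## 7 Conclusion

**Significance.** The value function that turns an EBM into an ARM can be stored in parameters, recomputed in the forward pass, or replaced by drafts in a thinking trace. For almost every Transformer EBM, the product of the three contributions must be about $V^T$, and no architecture finds a fourth way.

**Limitations.** At a fixed temperature we prove that the error is positive but do not quantify it, and it may be far below machine precision. Proposition 5 gives a rate but no explicit threshold on $\beta$. Some restriction of this kind is to be expected. If $\#\mathsf P$ had polynomial-size circuits, they could compute the prefix masses of any efficiently computable, polynomially bounded energy. Polynomial-size ARMs would then reach error $2^{-T^c}$ for every fixed $c$. A superpolynomial bound at that accuracy would therefore be a new Boolean circuit lower bound.

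The method says little about energies of small rank, such as binary verifiers and pairwise models. The budget $k$ bounds the maximal length of a trace, not its expected length. Finally, our matching constructions are general networks and not Transformers.

## Impact statement

This work is a mathematical study of model expressivity. It introduces no system or data set.

## References

- Arnon, G., Bogdanov, A., Lou, P., Malavolta, G., Rosen, A., and Taschin, L. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.
- Blondel, M., Sander, M. E., Vivier-Ardisson, G., Liu, T., and Roulet, V. Autoregressive language models are secretly energy-based models: Insights into the lookahead capabilities of next-token prediction. arXiv:2512.15605, 2025.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
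- Filom, K., Kording, K. P., and Farhoodi, R. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.
- Lin, C.-C., Jaech, A., Li, X., Gormley, M. R., and Eisner, J. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- Ostrowski, A. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift* 8, 1920.
- Saha, B., Xu, Y., Ye, C., and Yu, H. On the computational hardness of Transformers. arXiv:2603.11332, 2026.
- Sandon, C., Brilliantov, K., Pushkin, D., Bengio, S., and Abbe, E. Strategy discovery, APE-systems and provable separation from planless LLMs. arXiv:2612.30682, 2026.
- Shamos, M. I. and Yuval, G. Lower bounds from complex function theory. *FOCS*, 1976.
- Shih, A., Sadigh, D., and Ermon, S. Long horizon temperature scaling. *ICML*, 2023.
- Speissegger, P. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
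- Vadhan, S. and Zheng, C. J. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- von Neumann, J. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.
- Wilkie, A. J. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica* 5, 1999.
- Yarotsky, D. Structure of universal formulas. arXiv:2311.03910, 2023.

## A Background on tame geometry

The real field with $\exp$ and $\operatorname{erf}$ is o-minimal (Wilkie, 1999; Speissegger, 1999). We use the following standard consequences (van den Dries, 1998).

- **(F1)** A definable subset of $\mathbb R$ is finite or contains an interval. For each $n$, a definable function of one variable is piecewise monotone and piecewise $C^n$, with finitely many pieces. In particular, it has one-sided limits in $[-\infty,\infty]$. Derivatives, limits and infima of definable functions are definable.
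- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** A definable map on an open subset of $\mathbb R^2$ is $C^n$ outside a relatively closed definable set of dimension at most one. Such a set has only finitely many infinite vertical fibers.

We also use two semialgebraic facts (Bochnak et al., 1998). A *Nash* map is a map that is semialgebraic and analytic.

- **(F4)** The domain of a semialgebraic map has a finite semialgebraic partition such that, on each piece, the map agrees with a Nash map defined on an open semialgebraic neighborhood of that piece.
- **(F5)** Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial.

For (F4), take a Nash cell decomposition and extend the map from each cell through the coordinate projection that identifies that cell with an open one.

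## B Proofs

### B.1 Lemmas

> **Lemma 1 (Convergence of derivatives).** Let $I$ be an open interval, and let $G\colon I\times(0,1)\to\mathbb R^M$ be definable with $G(\beta,\varepsilon)\to0$ as $\varepsilon\to0$ for each $\beta$. For every $n$, there is an open box $I'\times(0,\varepsilon')$ on which $G$ is $C^n$, and such that $\partial_\beta^iG(\beta,\varepsilon)\to0$ for all $\beta\in I'$ and $i<n$.

*Proof.* We start with an observation. Suppose that, for every $\beta$ in an interval, a definable set contains $(\beta,\varepsilon)$ for all small $\varepsilon>0$. Then it contains a box $I'\times(0,\varepsilon')$. Indeed, the supremum of the admissible thresholds is a positive definable function of $\beta$. By (F1), it is continuous, and hence bounded away from zero, on some compact subinterval.

By (F3) and this observation, $G$ is $C^n$ on a box. Suppose that a coordinate $H$ of $\partial_\beta^iG$, with $i<n-1$, tends to zero at each $\beta$ in the base of the box. The limit of $\partial_\beta H(\beta,\varepsilon)$ as $\varepsilon\to0$ exists by (F1).

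Assume that this limit is nonzero for infinitely many $\beta$. After possibly changing the sign of $H$, it exceeds some $c>0$ on an interval. By the observation, $\partial_\beta H>c$ on a box $[b,b']\times(0,\varepsilon'')$ with $b<b'$. Then
$$H(b',\varepsilon)-H(b,\varepsilon)\ge c\,(b'-b)$$
for all small $\varepsilon$, whereas the left side tends to zero. The limit therefore vanishes outside a finite set. We shrink the base and repeat for each coordinate and each order. ∎

> **Lemma 2 (Cost of intervals).** Let $E_1,\dots,E_M$ be consecutive lexicographic intervals, with $E_1$ starting at the first response. For a $(W,S,k)$-architecture, the map
> $$F(\theta,\tau):=\big(\tau\,p^{\rm ARM}_\theta(E_j)\big)_{j\le M}$$
> on $\mathbb R^{W+1}$ has cost at most $M(T+1)V^kS$.

*Proof.* For any response $y$,
$$\Pr(Y\le y)=\Pr(Y=y)+\sum_{t=1}^T\sum_{v<y_t}\Pr(Y_{<t}=y_{<t},\,Y_t=v).$$
Summing over thinking tokens makes the right side a polynomial in next-token probabilities. It involves only contexts whose visible part is a prefix of $y$. There are at most $V^k$ such contexts at each of the $T$ visible positions, and $V^{i-1}$ at the $i$-th hidden position. Their total is less than $(T+1)V^k$. Finally, each $p^{\rm ARM}_\theta(E_j)$ is obtained by subtraction from the values of $\Pr(Y\le y)$ at the $M$ right endpoints. ∎

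For a finite set $A\subset\mathbb R$, let $\mathbb F_A$ be the field of meromorphic functions of $\beta$ generated over $\mathbb R$ by the $e^{\lambda\beta}$ with $\lambda\in A$. It is closed under differentiation. The next facts are classical.

> **Lemma 3 (Exponential sums).**
>
> 1. The transcendence degree of $\mathbb F_A$ over $\mathbb R$ is $\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}A$.
> 2. If $v=\sum_{\lambda\in A}c_\lambda e^{\lambda\beta}$ with all $c_\lambda\neq0$, then each $e^{\lambda\beta}$ is a real linear combination of $v$ and its derivatives.
> 3. If $v$ is meromorphic and $\mathbb F_A(v,v',v'',\dots)$ has transcendence degree at least $n$ over $\mathbb F_A$, then $v,\dots,v^{(n-1)}$ are algebraically independent over $\mathbb F_A$.

*Proof.* (1) Choose a rational basis inside $A$. Distinct monomials in its exponentials have distinct exponents, so they are linearly independent. Every other generator is a product of rational powers of these exponentials, and so is algebraic over them.

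(2) Apply $\prod_{\mu\in A\setminus\{\lambda\}}(\partial_\beta-\mu)$ to $v$.

(3) Otherwise, let $i<n$ be the least index such that $v^{(i)}$ is algebraic over $\mathbb L:=\mathbb F_A(v,\dots,v^{(i-1)})$. Derivatives of elements of $\mathbb L$ lie in $\mathbb L(v^{(i)})$. Let $Q$ be the minimal polynomial of $v^{(i)}$ over $\mathbb L$. In characteristic zero $Q'(v^{(i)})\ne0$, so differentiating $Q(v^{(i)})=0$ gives $v^{(i+1)}\in\mathbb L(v^{(i)})$. This field is therefore closed under differentiation and contains all derivatives of $v$. Its transcendence degree over $\mathbb F_A$ is $i<n$, a contradiction. ∎

### B.2 Proof of the differential equation (Proposition 1)

**Branches.** Apply (F4) to each of $a_1,\dots,a_C,g$ on its own domain. Refine the partitions so that each $a_i$ has constant sign on each piece. A *branch* is a choice of one piece for each map, together with the corresponding Nash extensions. There are finitely many branches. On a branch where a logarithm receives a nonpositive argument, we replace that gate by the constant zero.

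**Curves in the image.** Let $\theta(\beta)$ be definable. By (F1), after removing finitely many points, $\theta$ is $C^n$ and the computation follows a single branch on each remaining interval. On such an interval, set $h_i:=\exp(-a_i^2)$. With primes denoting total derivatives in $\beta$,
$$
a_i'=\nabla_\theta a_i\cdot\theta'+\sum_{l<i}\frac{\partial a_i}{\partial z_l}z_l',\qquad h_i'=-2a_ih_i\,a_i',
$$
and $z_i'$ equals $z_ia_i'$, $a_i'/a_i$, $\frac2{\sqrt\pi}h_ia_i'$ or $0$, according to the gate.

By induction on $i$, we have $(z',h')=\Phi(\theta,\theta',z,h)$ for a Nash map $\Phi$ that depends only on the branch. Its domain is the open semialgebraic set on which the extensions are defined and the remaining logarithms have positive arguments. Differentiating $g(\theta,z)$ repeatedly, and substituting $\Phi$ after each step, gives
$$
J^n(F\circ\theta)=\Psi\big(\theta,\theta',\dots,\theta^{(n-1)},z,h\big),
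$$
where $\Psi$ is again a Nash map that depends only on the branch.

The map $\Psi$ has $Wn+2C<Mn$ arguments. By (F5), the union of the images of these maps over all branches lies in the zero set of a nonzero polynomial $P$. This polynomial does not depend on the curve $\theta$.

**Curves in the closure.** Suppose that the conclusion fails for $u$. By (F1), there is an open interval on which $u$ is $C^n$ and $P(J^nu)$ never vanishes. By (F2), choose a definable $\theta(\beta,\varepsilon)$ such that
$$G(\beta,\varepsilon):=F(\theta(\beta,\varepsilon))-u(\beta)$$
has norm less than $\varepsilon$. Take the box $I'\times(0,\varepsilon')$ of Lemma 1.

For each fixed $\varepsilon<\varepsilon'$, the previous step gives $P(J^nu+J^nG(\cdot,\varepsilon))=0$ at all but finitely many points of $I'$, and hence on all of $I'$ by continuity. Letting $\varepsilon\to0$ gives $P(J^nu)=0$ on $I'$, a contradiction. ∎

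### B.3 Proof of the cost of the conversion (Proposition 2)

**Choice of intervals.** Set
$$
M:=2(W+1),\qquad n:=4(T+1)(S+1)V^k, \tag{3}
$$
so that $Mn=K\le\rho(R)$. Scan $\mathcal Y$ lexicographically. The rational dimension of the energies seen so far grows by at most one at each step. End $E_j$ when it first reaches $jn$, and define $u=(u_1,\dots,u_M)$ by (2).

**The derivatives of $u$ are independent.** Let $\mathbb F_j$ be generated by the $e^{\beta R(y)}$ with $y\in E_1\cup\dots\cup E_j$, and let $\mathbb F_0=\mathbb R$. The coefficients in (2) are positive, so terms with equal energy do not cancel. By Lemma 3(2), $\mathbb F_j=\mathbb F_{j-1}(u_j,u_j',\dots)$. By Lemma 3(1), this extension has transcendence degree $n$. By Lemma 3(3), the functions $u_j,\dots,u_j^{(n-1)}$ are algebraically independent over $\mathbb F_{j-1}$.

The field $\mathbb F_{j-1}$ contains all derivatives of $u_1,\dots,u_{j-1}$. Hence the $Mn$ coordinates of $J^nu$ are algebraically independent over $\mathbb R$.

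**Lower bound.** The map $F$ of Lemma 2 has $W+1$ arguments and cost at most $C:=M(T+1)V^kS$. It satisfies the hypothesis of Proposition 1, because
$$
2C=4(W+1)(T+1)V^kS<(W+1)\,n=\big(M-(W+1)\big)\,n. \tag{4}
$$
The set $\{\beta>0:d(\beta)=0\}$ is definable. If it is infinite, it contains an interval. On that interval, taking $\tau=Z(\beta)$ shows that $u(\beta)$ lies in the closure of the image of $F$. Proposition 1 gives $P(J^nu)=0$ on a subinterval, and hence everywhere by analyticity. This contradicts algebraic independence.

**Upper bound.** Use $\beta$ as the only weight. Compute $e^{\beta\lambda}$ for each $\lambda$ in a rational basis of the energies. Each $e^{\beta R(y)}$ is a product of rational powers of these $\rho(R)$ numbers, so every next-token probability is a semialgebraic function of them. ∎

### B.4 Proof of the trade-off (Proposition 3)

Split the response into blocks $y=(y^1,y^2,y^3)$ of lengths $t_1,t_2,t_3$. The *mass* of a prefix is the sum of $\psi$ over its completions.

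**First block: parameters.** Store the masses of all prefixes of length at most $t_1$. This takes fewer than $2V^{t_1}$ weights. The next-token probabilities within $y^1$ are ratios of stored masses.

**Second block: thinking.** Skip this step if $t_2=0$. Otherwise, given $y^1$, define
$$\varphi(\zeta):=V^{t_2}\,p_\beta(Y^2=\zeta\mid y^1),\qquad\zeta\in\mathcal V^{t_2}.$$
One value of $\varphi$ takes $V^{t_3}$ evaluations of $\psi$ and the stored mass of $y^1$. The uniform average of $\varphi$ is one. With $c:=\min\varphi\in(0,1]$, the hypothesis gives $\varphi\le(\nu+1)c$. Set
$$
\kappa:=\frac{1-c^{1/\nu}}{1-c},\qquad\alpha(\zeta):=\kappa\,(\varphi(\zeta)-c),
$$
with $\kappa:=0$ if $c=1$. Storing $c$ and $\kappa$ for each $y^1$ takes $2V^{t_1}$ weights. Since
$$1-c^{1/\nu}\le\frac{\log(1/c)}{\nu}\le\frac{1-c}{\nu c},$$
we have $\kappa\le1/(\nu c)$, and so $0\le\alpha\le1$.

The thinking trace consists of $\nu$ independent uniform drafts $\zeta_1,\dots,\zeta_\nu\in\mathcal V^{t_2}$. Accept each draft independently with probability $\alpha(\zeta_i)$. Output the first accepted draft, or a fresh uniform block if there is none.

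If $c=1$, the output is uniform, as required. Otherwise each draft is accepted with overall probability $\kappa(1-c)=1-c^{1/\nu}$, so all are rejected with probability $c$. An accepted draft has law $V^{-t_2}(\varphi-c)/(1-c)$. The output therefore has law
$$V^{-t_2}(\varphi-c)+c\,V^{-t_2}=V^{-t_2}\varphi,$$
which is the correct conditional distribution.

The acceptance decisions need no tokens. Given the drafts, the output is a mixture of the point masses at $\zeta_i$, with weights $\alpha(\zeta_i)\prod_{l<i}(1-\alpha(\zeta_l))$, and of the uniform distribution. The network outputs the next-token probabilities of this mixture, which takes $O(\nu(T+V))$ further operations. At contexts of probability zero it outputs the uniform distribution.

**Third block: computation.** Sum $\psi$ over the at most $V^{t_3}$ completions of the current prefix, grouped by their next token, and normalize. ∎

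### B.5 Proof that Transformers have full rank (Proposition 4)

**A family of attainable limits.** Write the tokens after BOS as $s=(s_1,\dots,s_L)$, and let $N(s):=\sum_ts_tV^{t-1}$. These integers are positive and distinct. Fix $\xi>0$. Embed BOS, and token $v$ at position $t$, as
$$
(1,\,0,\,1,\,*,\,0,\dots,0)\qquad\text{and}\qquad\big(1,\ \log v+\log(\xi V^{t-1}),\ 0,\ *,\ 0,\dots,0\big),
$$
where $*$ makes the coordinates sum to zero. Each vector is the sum of a token embedding and a position embedding.

Multiply all embeddings by $\delta>0$, and give the first layer normalization gain $\sqrt{\epsilon_0}/\delta$ and no bias. As $\delta\to0$, its outputs converge to the displayed vectors.

Let one head of the first layer use coordinate 1 as its query, coordinate 2 as its key and coordinate 3 as its value, with the query rescaled to cancel the attention scaling factor. Let it write to coordinate 5. Set the outputs of all other heads and all feedforward blocks to zero, and read out coordinate 5. In the limit, every position holds the attention weight of BOS, so
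$$
R_\omega(s)\longrightarrow\frac1{1+\xi N(s)}. \tag{5}
$$
As functions of $\xi$, the right sides have distinct poles and are linearly independent. Hence, for every nonzero integer vector $(m_s)$, there are weights of this form with $\sum_sm_sR_\omega(s)\ne0$.

**Genericity.** With an analytic activation, $\sum_sm_sR_\omega(s)$ is a nonzero analytic function of $\omega$ on the whole weight space. Its zero set is null. A countable union over $(m_s)$ proves the first claim.

With ReLU, fix a pattern that replaces each unit, at each position of each input, by either the identity or zero. The resulting function is analytic on the whole weight space. It is nonzero at the weights above, because their feedforward outputs vanish under every pattern. There are finitely many patterns, and at every $\omega$ one of them reproduces the true network. The same conclusion follows.

**Causal version.** Use the same weights, with coordinate 5 as the logit of token $1$ and all other logits equal to zero. The last position attends to the entire context. Therefore
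$$\log p_\omega(y_{<T},1\,|\,x)-\log p_\omega(y_{<T},2\,|\,x)$$
converges to (5), where $s$ lists the tokens of $x$ and $y_{<T}$ after BOS. By the same argument, these $V^{T-1}$ differences are rationally independent for almost every $\omega$. They lie in the rational span of the log-probabilities. ∎

### B.6 Proof that the minima differ (Corollary 1)

In one forward pass, each attention head uses at most $\ell^2$ exponentials, each hidden unit uses at most $2\ell$ transcendental operations, and each output logit uses one. Each of them has at least one parameter of its own, so $S\le2W\ell^2$. The assumption on $W$ then gives
$$K\le48\,(T+1)\,W^2\ell^2\,V^k\le V^T.$$

Fix one such architecture. Let $B$ be the set of $\omega$ whose EBM lies in the closure of the distributions that the architecture represents. This set is closed. Write $\omega=(\bar\omega,w)$, where $w$ is the readout, including its bias. Then $R_{(\bar\omega,\beta w)}=\beta R_{(\bar\omega,w)}$.

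The full-rank weights form a Borel set of full measure that is invariant under this rescaling. By Proposition 2, each ray $\{(\bar\omega,\beta w):\beta>0\}$ in that set meets $B$ in finitely many points. Fubini's theorem, in polar coordinates for $w$, shows that $B$ is null. So is its union over the countable family.

For $\omega$ outside this union, the EBM class attains the entropy of the data at $\omega'=\omega$. The ARM risk exceeds that entropy by a KL divergence, which is at least $2d(1)^2>0$ for all $\theta$. ∎

### B.7 Proof of the low-temperature rate (Proposition 5)

**Setup.** Write $\lambda_i:=R(y_{(i)})$ and $w_i(\beta):=p_{\rm ref}(y_{(i)})e^{\beta\lambda_i}$. Full rank makes the $\lambda_i$ strictly decreasing. Take $M$ and $n$ from (3). Partition $\mathcal Y$ into consecutive intervals $E_1,\dots,E_M$, each containing exactly $n$ of the $K$ best responses. Let $I_j:=\{i\le K:y_{(i)}\in E_j\}$.

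Suppose that part 1 fails. The ratio $d(\beta)/p_\beta(y_{(K)})$ is definable, so it has a limit, and this limit is less than one. By (F2), there are $c<1$ and a definable $\theta(\beta)$ with
$$\mathrm{TV}\big(p^{\rm ARM}_{\theta(\beta)},p_\beta\big)\le c\,p_\beta(y_{(K)})$$
for all large $\beta$. Set $f_j(\beta):=Z(\beta)\,p^{\rm ARM}_{\theta(\beta)}(E_j)$. By Lemma 2, (4) and Proposition 1, a nonzero polynomial $P$ satisfies $P(J^nf)=0$ for all large $\beta$.

**Differentiating the error.** Responses outside the best $K$ have total unnormalized mass $o(w_K)$. Therefore
$$
f_j=\sum_{i\in I_j}w_i+g_j\,w_K,\qquad\limsup_{\beta\to\infty}|g_j|\le c.
$$
Each $g_j$ is definable, so it converges to some $\gamma_j\in[-c,c]$. Its derivative also has a limit, which must be zero because $g_j$ converges. By iteration, all higher derivatives tend to zero. For any polynomial $Q$, the Leibniz rule then gives
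$$Q(\partial_\beta)(g_jw_K)=\big(\gamma_jQ(\lambda_K)+o(1)\big)\,w_K.$$

**Isolating the terms.** For $i\in I_j$, let $Q_i$ be the polynomial of degree less than $n$ that equals one at $\lambda_i$ and zero at the other $\lambda_l$ with $l\in I_j$. Then
$$
v_i:=Q_i(\partial_\beta)f_j=w_i+\big(\gamma_jQ_i(\lambda_K)+o(1)\big)w_K=(c_i+o(1))\,w_i,
$$
where $c_i=1$ for $i<K$ and $c_K=1+\gamma_j>0$.

For each $j$, the $Q_i$ with $i\in I_j$ form a basis of the polynomials of degree less than $n$. Thus $(v_1,\dots,v_K)$ is an invertible linear image of $J^nf$, and some nonzero polynomial vanishes on it for all large $\beta$.

A monomial $\prod_iv_i^{m_i}$ is asymptotic to a nonzero constant times $\exp(\beta\sum_im_i\lambda_i)$. By rational independence, distinct monomials have distinct exponents. One monomial of the polynomial therefore dominates all the others, and the polynomial cannot vanish for large $\beta$. This contradiction proves part 1.

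**The list.** Sort the best $K'$ responses lexicographically, and use their energies and reference probabilities as constants of the architecture. Store $\beta$ and every $m$-th partial sum of their masses $w_i$. Any other partial sum takes fewer than $m$ exponentials.

The $V$ extensions of a prefix are consecutive intervals, so $V+1$ partial sums determine its next-token distribution. Prefixes of mass zero receive the uniform distribution. The resulting ARM is $p_\beta$ conditioned on the list. Its error is the probability of the remaining responses, which is $(1+o(1))\,p_\beta(y_{(K'+1)})$. ∎

### B.8 Proof of the cost of the first token (Proposition 6)

Choose $M=2W$ prompts $x_1,\dots,x_M$, and set $n=V^{T-1}$. The law of the first visible token involves at most $\sum_{i\le k}V^i<2V^k$ contexts per prompt. Hence
$$F(\theta):=\big(p^{\rm ARM}_\theta(Y_1=1|x_j)\big)_{j\le M}$$
has cost at most $C=4WV^kS$, and $(M-W)n>2C$ by assumption.

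Let $A_j$ and $B_j$ be the unnormalized EBM masses of $\{y_1=1\}$ and $\{y_1\ne1\}$ at $x_j$, and set $v_j:=A_j/(A_j+B_j)$. Let $\mathbb F_j$ be generated by the exponentials occurring in $B_1,\dots,B_M$ and in $A_1,\dots,A_j$. Since $A_j=B_jv_j/(1-v_j)$, Lemma 3(2) gives $\mathbb F_j=\mathbb F_{j-1}(v_j,v_j',\dots)$. By Lemma 3(1), this extension has transcendence degree $n$. As in Appendix B.3, Lemma 3(3) shows that the coordinates of $J^nv$ are algebraically independent over $\mathbb R$.

If the infimum in the statement vanished for infinitely many $\beta$, then by (F1) the curve $v$ would lie in the closure of the image of $F$ on an interval. Proposition 1 and analyticity would give a nonzero polynomial relation among the coordinates of $J^nv$, a contradiction. ∎
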